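\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[headings]{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Exp}{\mathscr{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cfrak}{\mathfrak{C}}
\newcommand{\gfrak}{\mathfrak{g}}
\newcommand{\lopt}{\widehat\lambda}
\newcommand{\Xbar}{\overline{X}{}}
\newcommand{\sint}{\bullet}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
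\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{On reaching the global optimum by local utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A local utility maximizer solves a finite-dimensional problem at each date and in each state. As a rule, it does not maximize the expected utility of terminal wealth. This paper shows that the global problem nevertheless reduces to a sequence of local ones. Take any semimartingale market with convex constraints and no unbounded profit with bounded risk, and any non-constant, non-decreasing, concave utility of positive wealth with values in $[0,1]$. We construct $n$ probability measures by an explicit recursion and split the capital equally among their logarithmic local optimizers. The loss of expected utility is at most $1/n$. No deterministic procedure that sees a possibly constrained market only through $n$ such optimizers can improve the order of this bound. For unbounded utilities on a half-line or on the real line, with finite value and wealth bounded below, the construction yields a maximizing sequence without any assumption on asymptotic elasticity. A variant computes superhedging prices.
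\end{abstract}

\maketitle

\section{Introduction}

Expected utility of terminal wealth is a global criterion: what one should hold today depends on the investment opportunities at all later dates. Local expected utility, by contrast, is a concave function on $\R^d$ that is read off from the characteristics of the return process $R$ and maximized separately for each $(\omega,t)$. We ask how many local maximizations it takes to solve the global problem to a given accuracy. For bounded utilities, the answer turns out to be of order $1/\varepsilon$ for accuracy $\varepsilon$, uniformly over all markets with no unbounded profit with bounded risk.

Local utility goes back to Kallsen~\cite{Ka99}. \v{C}ern\'y and Ruf~\cite{CR} show that local optimizers exist under mild conditions and that, under reasonable asymptotic elasticity, they integrate $R$ whenever their cumulative local utility is finite. Their motivation is that the local optimizer should go on to solve a global problem. This last step is understood for logarithmic utility (Goll and Kallsen~\cite{GK}; Karatzas and Kardaras~\cite{KK}) and for special pairs of utility and model, such as monotone quadratic utility with independent returns (\v{C}ern\'y, Ruf, and Schweizer~\cite{CRS}). In general, even for power utility, the correct local criterion contains the unknown value function; see Nutz~\cite{Nu}. Optimal strategies are then obtained from duality and compactness, as in Kramkov and Schachermayer~\cite{KS} and Schachermayer~\cite{Sch}. Such arguments do not say how to find them.

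Our construction is short enough to be stated here. Let $U$ be continuous, non-decreasing, and concave on $[0,\infty)$ with $U(0)=0$ and $U(\infty)=1$. Then $U(x)=\int(x\wedge a)\nu(\d a)$ for the measure $\nu=-U''$. Starting from $w_0(a)=a$, let $X^k$ be the wealth generated from unit capital by the logarithmic local optimizer under the measure with density proportional to $\int w_k(a)\nu(\d a)$, and set
\[
w_{k+1}(a)=X^k_T\wedge\frac{a\,w_k(a)}{X^k_T}.
\]
Theorem~\ref{T} shows that every admissible wealth process $X$ with unit initial capital satisfies
\begin{equation}\label{eq:intro}
\E\bigg[U\bigg(\frac{X^0_T+\dots+X^{n-1}_T}{n}\bigg)\bigg]\geq \E[U(X_T)]-\frac1n .
\end{equation}
The market may have arbitrary jumps and predictable convex constraints. The utility may have kinks, linear pieces, and a satiation point. The bound involves neither the horizon, nor the number of assets, nor the risk aversion. The same computation yields a dual variable that certifies \eqref{eq:intro}. Theorem~\ref{T:lower} shows that the order $1/n$ cannot be improved by any deterministic procedure that has access to a constrained market only through its logarithmic local optimizers.

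The construction extends to state-dependent and to unbounded utilities. Theorem~\ref{T:general} produces a maximizing sequence for non-decreasing concave utilities with finite value, on a half-line or on $\R$, among strategies whose wealth is bounded below. Asymptotic elasticity plays no role there. It enters only to ensure that an optimal strategy exists. For smooth strictly concave utilities on a half-line, our gains processes then converge to the optimal one in the \'Emery topology. Throughout, we count rounds of local maximization. Each round also requires the density process of the current measure; this is a linear problem, whose numerical cost we do not study.

Several ingredients have a history. It is well known that the optimal wealth $X^*$ is growth optimal under the measure with density proportional to $X_T^*U'(X_T^*)$; see, e.g., Kramkov and S\^irbu~\cite{KSi}. Iterating this relation does not converge in general (Example~\ref{E:cycle}). In Fisher markets with finitely many goods, the analogous iteration is called proportional response. Its convergence is proved by telescoping a relative entropy in Zhang~\cite{Zh} and Birnbaum, Devanur, and Xiao~\cite{BDX}, and for gross substitutes in Cheung, Cole, and Tao~\cite{CCT}. That device, which goes back to Arimoto~\cite{Ar}, underlies one half of Lemma~\ref{L}. For a single $a$, our recursion is formally a Douglas--Rachford step in logarithmic coordinates; see Lions and Mercier~\cite{LM}, and He and Yuan~\cite{HY} for the rate $1/n$ in the Euclidean setting. In stochastic control, the closest results concern policy iteration, e.g., Kerimkulov, \v{S}i\v{s}ka, and Szpruch~\cite{KSS}, Molla and Qiu~\cite{MQ}, and Huh, Kim, and Jeong~\cite{HKJ}. They are set in Brownian models and rely on regularity of the data. We know of no earlier bound that is uniform over semimartingale markets and bounded concave utilities.

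Section~\ref{S:2} describes the market and the local step. The main result is found in Section~\ref{S:3}. Section~\ref{S:4} treats utilities that are unbounded below and the convergence of strategies. Section~\ref{S:5} applies the method to superhedging. Section~\ref{S:6} gives the lower bound and two examples. Appendix~\ref{Appx} deals with the \'Emery topology.

\section{Setup}\label{S:2}

We work on $[0,T]$, $T<\infty$, with a filtration that satisfies the usual conditions, has trivial $\F_0$, and has $\F_T=\F$. The notation for integrals and characteristics follows \cite{CR}.

\subsection{Wealth processes}
Let $R$ be an $\R^d$-valued semimartingale and $L(R)$ the set of predictable processes that integrate it. Let $\Cfrak$ be a predictable closed convex constraint in the sense of \cite[Definition~3.7]{KK}. Such a set-valued process contains the null investments, in particular $0$. The unconstrained case $\Cfrak=\R^d$ is included. The admissible wealth processes with unit initial capital are
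\[
\X=\{\Exp(\lambda\sint R):\lambda\in L(R),\ \lambda\in\Cfrak,\ \lambda\Delta R>-1\}.
\]
This set is convex and contains the constant $1$. Our standing assumption is \emph{no unbounded profit with bounded risk}, that is,
\begin{equation}\label{NUPBR}
\{X_T:X\in\X\}\text{ is bounded in probability.}
\end{equation}
The dual variables are the elements of
\[
\Y=\{Y\in L^0_+:\E[YX_T]\leq1\text{ for all }X\in\X\}.
\]

\subsection{Local expected utility under a weight}
A \emph{weight} is a strictly positive integrable random variable $q$. It defines an equivalent measure $\Q$ by $\d\Q/\d\P=q/\E[q]$. Let $(b^q,c^R,F^q)$ be the differential characteristics of $R$ under $\Q$, relative to an activity process $A$ and a truncation function $\tr$. They are obtained from the martingale $\E[q|\F_t]$ by Girsanov's theorem \cite[III.3.24]{JS}. The local expected utility generated by $\log(1+\id)$ under $\Q$ reads
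\[
\gfrak^q(\lambda)=\lambda b^q-\frac12\lambda c^R\lambda^\top+\int_{\R^d}\big(\log(1+\lambda x)-\lambda\tr(x)\big)F^q(\d x).
\]
Since $\gfrak^q$ can take the value $+\infty$, we define its optimizer by the first-order condition.

\begin{definition}
A \emph{local optimizer} for the weight $q$ is a predictable $\Cfrak$-valued process $\lopt$ such that, $(\P\times A)$-almost everywhere, $F^q(\{x:\lopt x\leq-1\})=0$ and
\[
(\lambda-\lopt)\big(b^q-c^R\lopt^\top\big)+\int_{\R^d}(\lambda-\lopt)\bigg(\frac{x}{1+\lopt x}-\tr(x)\bigg)F^q(\d x)\leq0
\]
for every predictable $\Cfrak$-valued $\lambda$ with $F^q(\{x:\lambda x<-1\})=0$.
\end{definition}

Where $\gfrak^q<\infty$, this says that $\lopt$ maximizes $\gfrak^q$ over $\Cfrak$; cf.\ \cite[Theorem~3.15]{KK} and \cite[Proposition~3.1]{CR}. The next statement is the only fact about local optimizers that we shall use.

\begin{proposition}[{\cite[Lemma~3.5 and Theorem~4.12]{KK}}]\label{P:KK}
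Every weight $q$ has a local optimizer $\lopt^q$ that integrates $R$. The process $N^q=\Exp(\lopt^q\sint R)$ belongs to $\X$, and $X/N^q$ is a $\Q$-supermartingale for each $X\in\X$. In particular,
\begin{equation}\label{eq:N}
\E\bigg[q\,\frac{X_T}{N^q_T}\bigg]\leq\E[q],\qquad X\in\X,
\end{equation}
and $N^q$ is the only element of $\X$ with this property.
\end{proposition}

The cited results apply under $\Q$ because \eqref{NUPBR} is unaffected by an equivalent change of measure; for returns that are not bounded below, see \cite[Subsection~4.8]{KK}. As for uniqueness, suppose $X\in\X$ also has the property \eqref{eq:N}. Then $\E^\Q[X_T/N^q_T+N^q_T/X_T]\leq2$. The supermartingale $X/N^q$ therefore starts and ends at $1$ and is constant.

\begin{example}
Let $R$ be continuous and unconstrained, with local martingale part $R^c$. The local optimizer $\lopt^1$ under $\P$ solves $c^R(\lopt^1)^\top=b^1$. Put $Z_t=\E[q|\F_t]$ and let $Z_-\beta$ be the integrand in the Galtchouk--Kunita--Watanabe decomposition of $Z$ with respect to $R^c$. Then $\lopt^q=\lopt^1+\beta$. Thus the local step amounts to one linear projection.
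\end{example}

\subsection{Utility functions and their levels}
\begin{definition}\label{D:U}
A \emph{utility function} is a measurable map $U:\Omega\times[0,\infty)\to[0,\infty)$ such that, for every $\omega$, the function $U(\omega,\cdot)$ is continuous, concave, non-decreasing, zero at $0$, and not identically zero. Its \emph{value} is
\[
u=\sup_{X\in\X}\E[U(X_T)].
\]
\end{definition}

We suppress $\omega$ from the notation. Let $\nu$ be the random measure on $(0,\infty]$ determined by $\nu((s,\infty])=U'_+(s)$, $s>0$. Tonelli's theorem gives the classical representation
\begin{equation}\label{eq:mix}
U(x)=\int_{(0,\infty]}(x\wedge a)\,\nu(\d a),\qquad x\geq0.
\end{equation}
We refer to $a$ as a \emph{level}. For instance, the efficient hedging of a claim $H>0$ in the sense of F\"ollmer and Leukert~\cite{FL}, with linear loss, has $U(x)=x\wedge H$ and the single level $a=H$.

\section{Global optimality of averaged local optimizers}\label{S:3}

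Fix a utility function $U$ with $u<\infty$ and a constant $M\in(0,\infty]$ with $\E[U(M)]<\infty$. Every finite $M$ qualifies since $U(M)\leq(M\vee1)U(1)$. If $M=\infty$, then $\nu(\{\infty\})=0$ and we disregard the level $a=\infty$. Starting from $w_0(a)=a\wedge M$, define
\begin{equation}\label{eq:scheme}
q_k=\int_{(0,\infty]} w_k(a)\,\nu(\d a),\qquad X^k=N^{q_k},\qquad w_{k+1}(a)=X^k_T\wedge\frac{a\,w_k(a)}{X^k_T},\qquad k\geq0.
\end{equation}
One may think of $w_k(a)$ as the claim of level $a$ on the budget in a given state. The claim is scaled down if the last portfolio overshot the level and scaled up if it fell short, but it is never allowed to exceed the wealth just received. After $n$ rounds, we hold
\[
\Xbar^n=\frac1n\sum_{k=0}^{n-1}X^k\in\X,\qquad\text{whose portfolio weights are}\qquad \frac{\sum_{k<n}X^k_-\lopt^{q_k}}{\sum_{k<n}X^k_-}.
\]

The analysis rests on an inequality that holds for arbitrary sequences of numbers.

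\begin{lemma}\label{L}
Let $a\in(0,\infty]$, let $w_0\in(0,a]$ be finite, and let $x_0,\dots,x_{n-1}>0$ have arithmetic mean $\bar x$. Define $w_{k+1}=x_k\wedge(aw_k/x_k)$. Then $0<w_{k+1}\leq x_k\wedge a$ for all $k<n$, and for every $x\geq0$,
\begin{equation}\label{eq:L}
n\,(x\wedge a-\bar x\wedge a)\leq\sum_{k=0}^{n-1}w_k\Big(\frac{x}{x_k}-1\Big)+w_0+(x\wedge a)\log^+\frac{x\wedge a}{w_0}.
\end{equation}
\end{lemma}

\begin{proof}
The minimum of two positive numbers is at most their geometric mean. Hence $w_{k+1}\leq\sqrt{aw_k}$, and the first assertion follows by induction.

Replacing $x$ by $x\wedge a$ can only decrease the sum in \eqref{eq:L} and leaves the other terms unchanged. We may therefore assume $x\leq a$. We claim that, for each $k<n$,
\begin{align}
x-x_k&\leq w_k\Big(\frac{x}{x_k}-1\Big)+(w_k-w_{k+1})+x\log\frac{w_{k+1}}{w_k},\label{eq:below}\\
x-a&\leq w_k\Big(\frac{x}{x_k}-1\Big)+(w_k-w_{k+1}).\label{eq:above}
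\end{align}
For \eqref{eq:below}, observe that
\[
x_k-w_{k+1}+\frac{xw_k}{x_k}-\frac{xw_k}{w_{k+1}}=(x_k-w_{k+1})\Big(1-\frac{xw_k}{x_kw_{k+1}}\Big)\geq0.
\]
Indeed, either the first factor vanishes, or it is positive and $w_{k+1}=aw_k/x_k$, in which case the second factor equals $1-x/a$. Now use $w_k/w_{k+1}\geq1-\log(w_{k+1}/w_k)$. Inequality \eqref{eq:above} is trivial for $a=\infty$. For $a<\infty$, the bounds $w_k/x_k\geq w_{k+1}/a$ and $w_{k+1}\leq a$ give
\[
\frac{xw_k}{x_k}-w_{k+1}\geq\frac{w_{k+1}}{a}(x-a)\geq x-a,
\]
as required.

Sum \eqref{eq:below} and \eqref{eq:above} over $k$. Since $w_n>0$ and $x\log(w_n/w_0)-w_n\leq x\log^+(x/w_0)$, both $n(x-\bar x)$ and $n(x-a)$ are at most the right-hand side of \eqref{eq:L}. Their maximum is the left-hand side.
\end{proof}

We can now state the main result, whose proof concludes this section.

\begin{theorem}\label{T}
Assume \eqref{NUPBR}. Let $U$ be a utility function with $u<\infty$ and let $M\in(0,\infty]$ satisfy $\E[U(M)]<\infty$. Then each $q_k$ in \eqref{eq:scheme} is a weight, and the following statements hold.
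\begin{enumerate}[(1)]
\item\label{T.1} If $M=\infty$, then
\[
0\leq u-\E\big[U(\Xbar^n_T)\big]\leq\frac{\E[U(\infty)]}{n},\qquad n\in\N.
\]
\item\label{T.2} For every random variable $\xi$ such that $0\leq\xi\leq X_T$ for some $X\in\X$,
\[
\E[U(\xi)]-\E\big[U(\Xbar^n_T)\big]\leq\frac1n\,\E\Big[U(M)+U(\xi)\log^+\frac{\xi}{M}\Big],\qquad n\in\N.
\]
\item\label{T.3} One has $\lim_{n\uparrow\infty}\E[U(\Xbar^n_T)]=u$.
\end{enumerate}
\end{theorem}

For example, if $U(x)=x^p$ with $0<p<1$, then \ref{T.2} gives an error of order $1/n$ as soon as the value is finite for some larger power.

The recursion also solves the dual problem. Let $V(y)=\sup_{x\geq0}(U(x)-xy)$, $y\geq0$, and set
\[
Y_n=\frac1n\sum_{k=0}^{n-1}\frac{q_k}{X^k_T},\qquad y_n=\frac1n\sum_{k=0}^{n-1}\E[q_k].
\]

\begin{corollary}\label{C:dual}
In the setting of Theorem~\ref{T} with $M=\infty$, one has $Y_n/y_n\in\Y$ and
\[
\E\big[U(\Xbar^n_T)\big]\leq u\leq\E[V(Y_n)]+y_n\leq\E\big[U(\Xbar^n_T)\big]+\frac{\E[U(\infty)]}{n},\qquad n\in\N.
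\]
\end{corollary}

In particular, $u=\inf\{\E[V(yY)]+y:y>0,\ Y\in\Y\}$ for such $U$. This is the conjugacy relation of \cite{KS}, obtained here from local optimization alone, with explicit near-optimizers on both sides and without a minimax theorem.

\begin{proof}[Proof of Theorem~\ref{T} and Corollary~\ref{C:dual}]
By \eqref{eq:mix}, $q_0=U(M)$ is a weight. Suppose $q_0,\dots,q_k$ are weights, so that $X^0,\dots,X^k$ are defined. Lemma~\ref{L}, \eqref{eq:mix}, and $\nu\neq0$ yield
\begin{equation}\label{eq:qbound}
0<q_{k+1}\leq U(X^k_T).
\end{equation}
Hence $\E[q_{k+1}]\leq u<\infty$, and $q_{k+1}$ is a weight.

For each $\omega$, apply Lemma~\ref{L} with $x_k=X^k_T(\omega)$ and integrate \eqref{eq:L} with respect to $\nu(\d a)$. The logarithm in \eqref{eq:L} vanishes for $a\leq M$ and is at most $\log^+(x/M)$ for $a>M$. All integrals are finite, and we obtain, almost surely and simultaneously for all $x\geq0$,
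\begin{equation}\label{eq:pathwise}
U(x)-U(\Xbar^n_T)\leq xY_n-\frac1n\sum_{k=0}^{n-1}q_k+\frac1n\Big(U(M)+U(x)\log^+\frac{x}{M}\Big).
\end{equation}
Up to this point, the market has played no role beyond supplying the numbers $X^k_T$. It enters through \eqref{eq:N}, which gives
\begin{equation}\label{eq:feasible}
\E[Y_nX_T]\leq y_n,\qquad X\in\X.
\end{equation}

Taking $x=\xi$ in \eqref{eq:pathwise} and then expectations proves \ref{T.2}. For $M=\infty$ the logarithm vanishes, and \ref{T.1} follows. For \ref{T.3}, apply \ref{T.2} to $\xi=X_T\wedge K$ with $X\in\X$ and a constant $K>0$. The expectation on the right-hand side is finite, so that
\[
\liminf_{n\uparrow\infty}\E\big[U(\Xbar^n_T)\big]\geq\E[U(X_T\wedge K)].
\]
Let $K\uparrow\infty$, take the supremum over $X$, and recall that $\Xbar^n\in\X$.

Finally, let $M=\infty$. By \eqref{eq:feasible} we have $Y_n/y_n\in\Y$, and $U(X_T)\leq V(Y_n)+Y_nX_T$ then yields $u\leq\E[V(Y_n)]+y_n$. On the other hand, the supremum over $x$ in \eqref{eq:pathwise} gives
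\[
V(Y_n)+\frac1n\sum_{k=0}^{n-1}q_k\leq U(\Xbar^n_T)+\frac{U(\infty)}{n}.
\]
Taking expectations completes the proof.
\end{proof}

\begin{remark}
Errors in the local step are not amplified. Suppose $N^{q_k}$ in \eqref{eq:scheme} is replaced by any $X^k\in\X$ such that $\E[q_kX_T/X^k_T]\leq\E[q_k]+\varepsilon_k$ for all $X\in\X$. Then \eqref{eq:qbound} and \eqref{eq:pathwise} remain valid, and the bounds in \ref{T.1} and \ref{T.2} increase by the average of $\varepsilon_0,\dots,\varepsilon_{n-1}$. Note also that the proof uses nothing about $\X$ except that it is convex, contains $1$, and satisfies \eqref{eq:N}.
\end{remark}

\section{Utilities unbounded below and convergence of strategies}\label{S:4}

We now pass to utilities of gains and losses, normalised as in \cite{CR}. Let $G:\R\to[-\infty,\infty)$ be deterministic, concave, and non-decreasing, with
\[
G(0)=0<G(\infty)\qquad\text{and}\qquad\bar\kappa=-\inf\dom G\in(0,\infty].
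\]
An investor with credit line $\kappa\in(0,\bar\kappa)$ can attain the gains processes $\kappa(X-1)$, $X\in\X$. These sets increase with $\kappa$ because $\X$ is convex and contains $1$. Put
\[
v(\kappa)=\sup_{X\in\X}\E\big[G(\kappa(X_T-1))\big],\qquad v=\lim_{\kappa\uparrow\bar\kappa}v(\kappa).
\]
If $\bar\kappa<\infty$, the inequality $G(\kappa z)\geq(\kappa/\bar\kappa)G(\bar\kappa z)$ shows that
\begin{equation}\label{eq:v}
v=\sup_{X\in\X}\E\big[G(\bar\kappa(X_T-1))\big],
\end{equation}
where an expectation is read as $-\infty$ if the negative part is not integrable. Without constraints, $v$ is thus the value studied in \cite{KS}. If $\bar\kappa=\infty$ and there are no constraints, $v$ is the supremum over all gains processes that are bounded below by some constant, as in \cite{Sch}. For returns that are not locally bounded, larger classes of strategies are also in use (Biagini and \v{C}ern\'y~\cite{BC}); we make no claim about those.

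For every $\kappa\in(0,\bar\kappa)$, the function
\[
U_\kappa(x)=G(\kappa(x-1))-G(-\kappa),\qquad x\geq0,
\]
is a utility function in the sense of Definition~\ref{D:U}.

\begin{theorem}\label{T:general}
Assume \eqref{NUPBR} and $v<\infty$. Let $\kappa_n\in(0,\bar\kappa)$ increase to $\bar\kappa$ slowly enough that $G(-\kappa_n)/n\to0$. Let $\Xbar^n$ be the result of $n$ rounds of \eqref{eq:scheme} for $U_{\kappa_n}$ with $M=1$, and set $W^n=\kappa_n(\Xbar^n-1)$. Then
\[
\lim_{n\uparrow\infty}\E[G(W^n_T)]=v.
\]
\end{theorem}

Observe that the sequence $(\kappa_n)_{n\in\N}$ is chosen without any knowledge of the market.

\begin{proof}
Fix $\kappa\in(0,\bar\kappa)$, $X\in\X$, and $K>0$, and let $\zeta=(\kappa(X_T-1))\wedge K$. Once $\kappa_n\geq\kappa$, the random variable $\xi=1+\zeta/\kappa_n$ lies in $[0,1+K/\kappa]$ and is dominated by the terminal value of $1+(\kappa/\kappa_n)(X-1)\in\X$. Theorem~\ref{T}\ref{T.2} yields
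\[
\E[G(\zeta)]-\E[G(W^n_T)]\leq\frac{G(K)-G(-\kappa_n)}{n}\Big(1+\log\Big(1+\frac K\kappa\Big)\Big),
\]
and the right-hand side tends to zero. Let $K\uparrow\infty$ and take suprema over $X$ and $\kappa$. Since $\E[G(W^n_T)]\leq v$, the assertion follows.
\end{proof}

\begin{example}
If $G$ is bounded above, Theorem~\ref{T}\ref{T.1} applied to $U_\kappa$ attains $v(\kappa)$ up to $(G(\infty)-G(-\kappa))/n$. For exponential utility $G(z)=1-\mathrm{e}^{-z}$, this is $\mathrm{e}^\kappa/n$. For the monotone quadratic utility $G(z)=z\wedge1-\frac12(z\wedge1)^2$ of \cite{CRS}, it is $(1+\kappa)^2/(2n)$. Independence of returns is not required.
\end{example}

\begin{corollary}\label{C:Emery}
In the setting of Theorem~\ref{T:general}, suppose that $\bar\kappa<\infty$ and that $G$ is strictly concave and differentiable on $(-\bar\kappa,\infty)$. If some $X^*\in\X$ attains the supremum in \eqref{eq:v}, then $W^n$ converges to $\bar\kappa(X^*-1)$ in the \'Emery topology.
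\end{corollary}

\begin{proof}
The processes $1+W^n/\bar\kappa$ belong to $\X$ and form a maximizing sequence for \eqref{eq:v}. Apply Proposition~\ref{P:Emery}.
\end{proof}

\begin{remark}
By \cite[Theorem~2.2]{KS}, such an $X^*$ exists if there are no constraints, $R$ has an equivalent local martingale measure, $G$ satisfies the Inada conditions, and $\limsup_{z\uparrow\infty}zG'(z)/G(z)<1$. Without this reasonable asymptotic elasticity, an optimal strategy may fail to exist even in a complete market \cite[Section~5]{KS}. Theorem~\ref{T:general} continues to apply in such cases.
\end{remark}

\section{An application}\label{S:5}

Consider a claim $H>0$ and its price
\[
p(H)=\sup_{Y\in\Y}\E[YH].
\]
In an unconstrained market with an equivalent local martingale measure, $p(H)$ is the least capital from which $H$ can be superhedged; see \cite[Proposition~3.1]{KS}. Superhedging tolerates no shortfall. Accordingly, we use \eqref{eq:scheme} with the single level $a=H$ and drop the cap on the weights:
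\begin{equation}\label{eq:super}
q_0=1,\qquad X^k=N^{q_k},\qquad q_{k+1}=\frac{Hq_k}{X^k_T},\qquad k\geq0.
\end{equation}
As before, $\Xbar^n$ is the average of $X^0,\dots,X^{n-1}$. The argument below parallels the bound on the training error of boosting in Freund and Schapire~\cite{FS}, with the local optimizer in the role of the weak learner.

\begin{theorem}
Assume \eqref{NUPBR} and $p(H)<\infty$. Then each $q_k$ in \eqref{eq:super} is a weight. The numbers $p_n=\E[q_n]^{1/n}$ satisfy $p_n\leq p(H)$ and $\lim_{n\uparrow\infty}p_n=p(H)$, and
\begin{equation}\label{eq:fail}
\P\big[(1+\varepsilon)\,p_n\Xbar^n_T<H\big]\leq(1+\varepsilon)^{-n},\qquad\varepsilon>0,\ n\in\N.
\end{equation}
\end{theorem}

\begin{proof}
If $q_k$ is a weight, then $q_k/(\E[q_k]X^k_T)\in\Y$ by \eqref{eq:N}, so that $\E[q_{k+1}]\leq p(H)\E[q_k]$. By induction, all $q_k$ are weights and $p_n\leq p(H)$. The inequality between arithmetic and geometric means gives
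\[
q_n=\frac{H^n}{X^0_T\cdots X^{n-1}_T}\geq\bigg(\frac{H}{\Xbar^n_T}\bigg)^n,
\]
and \eqref{eq:fail} follows from Markov's inequality. By Borel--Cantelli, $H\leq\liminf_{n\uparrow\infty}p_n\Xbar^n_T$. Fatou's lemma now yields $\E[YH]\leq\liminf_{n\uparrow\infty}p_n$ for every $Y\in\Y$.
\end{proof}

Thus a surcharge of a fraction $\varepsilon$ on the price and $\lceil\log(1/\delta)/\log(1+\varepsilon)\rceil$ local maximizations suffice to cover $H$ with probability at least $1-\delta$. This number depends on neither the claim nor the market.

\section{Counterexamples}\label{S:6}

The first example shows that reweighting by marginal utility, the obvious alternative to \eqref{eq:scheme}, fails even after averaging.

\begin{example}\label{E:cycle}
Take a complete unconstrained one-period market with two equally likely states and state price density $Z=(1/2,3/2)$. Then $N^q_T=q/(Z\E[q])$. For the utility $-1/x$, the obvious iteration reads $q_{k+1}=1/N^{q_k}_T$. Started from $q_0=1$, it alternates between the terminal wealths $1/Z$ and $1$. The ratio of wealth in the two states is therefore $3$ or $1$ along the iteration and tends to $9/5$ for the averages. The optimal wealth is proportional to $Z^{-1/2}$ and has ratio $\sqrt3$.
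\end{example}

The second example shows that the order in Theorem~\ref{T}\ref{T.1} is exact for the recursion \eqref{eq:scheme}, already in unconstrained binomial markets.

\begin{example}
Let $U(x)=x\wedge1$, so that $u=1$, and let $M=\infty$. Take two equally likely states with risk-neutral probabilities $1-\delta$ and $\delta$. In the first state, $X^0_T=1/(2(1-\delta))$, and no admissible wealth exceeds $1/(1-\delta)$. Hence
\[
u-\E\big[U(\Xbar^n_T)\big]\geq\frac12\bigg(1-\frac{1-1/(2n)}{1-\delta}\bigg),
\]
which tends to $1/(4n)$ as $\delta\downarrow0$.
\end{example}

One may still hope that other weights, or a better way of combining the local optimizers, would do much better. The next theorem rules this out. By a \emph{procedure with $n$ rounds} we mean an arbitrary deterministic rule that selects, for $k=0,\dots,n-1$, a weight $q_k$ as a function of the random variables $N^{q_0}_T,\dots,N^{q_{k-1}}_T$. The rule may use $\P$ and $U$ and inspect these random variables in full, but it has no other information about the market.

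\begin{theorem}\label{T:lower}
Let $(\Omega,\F,\P)$ be atomless, $U(x)=(x/2)\wedge1$, and $n\in\N$. For every procedure with $n$ rounds there are two one-period markets with $n+1$ risky assets, no short sales, and no borrowing, such that the following statements hold.
\begin{enumerate}[(1)]
\item Their sets of wealth processes satisfy $\X\subset\X'$.
\item The procedure selects the same $q_k$ and observes the same $N^{q_k}_T$, $k<n$, in both markets.
\item Their values satisfy $u'-u\geq\dfrac{1}{24(n+1)}$.
\end{enumerate}
\end{theorem}

A wealth process that the procedure knows to be admissible, such as any mixture of its local optimizers, lies in $\X$. It therefore loses at least $1/(24(n+1))$ in the second market, whereas \eqref{eq:scheme} loses at most $1/n$. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin~\cite{NY}, and a chain of the kind employed by Woodworth and Srebro~\cite{WS} for proximal oracles. The additional difficulty here is that each weight changes the geometry of the problem. It is met by the factorisation \eqref{eq:factor}.

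\begin{proof}
\emph{Step 1: the chain.} Put $m=n+1$ and partition $\Omega$ into cells $B_1,C_1,\dots,B_m,C_m$ of probability $1/(2m)$. We say that $B_j$ and $C_j$ have index $j$. Label the coordinates of $\R^{2m}$ by the cells, and let $e_j$ and $f_j$ be the unit vectors that belong to $B_j$ and $C_j$. The vectors
\[
\ell_j=(e_j+f_j)+(e_{j+1}-f_{j+1}),\quad j<m,\qquad\ell_m=e_m+f_m
\]
are mutually orthogonal. Let $\mathcal L$ be their span and $\Pi$ the orthogonal projection onto $\mathcal L$.

A \emph{sign} on a cell $I$ is a random variable $\sigma_I$ with $|\sigma_I|=\mathbf 1_I$ and $\E[\sigma_I]=0$. By Lyapunov's convexity theorem, a sign can be chosen orthogonal to any finite number of integrable random variables. Fix signs on $B_1$ and $C_1$, and let
\[
h=2\ \text{ on }B_1\cup\dots\cup B_m,\qquad h=1+\tfrac13\sigma_{C_1}\ \text{ on }C_1\cup\dots\cup C_m.
\]
The remaining signs are chosen in the course of the construction. For $z\in\R^{2m}$, we write $\sigma(z)=\sum_Iz_I\sigma_I$ as soon as the signs on all cells with $z_I\neq0$ are available.

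\emph{Step 2: the answers.} Let $0\leq k<n$. Suppose that the answers $Z_0,\dots,Z_{k-1}$ have been given and that the signs on the cells of index at most $k+1$ are fixed. The procedure selects $q_k$. Since $N^q$ does not change when $q$ is multiplied by a positive constant, we may assume $\E[q_k]=1$. Define $\varphi:\R^{2m}\to\R^{2m}$ by
\[
\varphi_I(t)=2m\,\E\Big[\sigma_I\sqrt{q_k+t_I^2}\Big]
\]
if $I$ has index at most $k+1$, and $\varphi_I=0$ otherwise. This map is continuous. It is bounded because $\E[\sigma_I]=0$ and $0\leq(q_k+t_I^2)^{1/2}-|t_I|\leq q_k^{1/2}$. By Brouwer's theorem there is $t^k\in\R^{2m}$ such that $t^k=2\Pi s^k-s^k$, where $s^k=\varphi(t^k)$. As $s^k$ is orthogonal to $\ell_j$ for $j\geq k+2$, we have
\begin{equation}\label{eq:st}
s^k+t^k=2\Pi s^k\in\operatorname{span}(\ell_1,\dots,\ell_{k+1}),\qquad s^k-t^k=2(s^k-\Pi s^k)\in\mathcal L^\perp.
\end{equation}
In particular, $t^k$ vanishes on the cells of index greater than $k+2$. Put
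\[
S_k=\sum_I\mathbf 1_I\sqrt{q_k+(t^k_I)^2}\in L^2,
\]
which does not involve any new signs. Now choose the signs on $B_{k+2}$ and $C_{k+2}$ orthogonal to $S_0,\dots,S_k$. Then
\begin{equation}\label{eq:factor}
\xi_k=S_k+\sigma(t^k)>0,\qquad\eta_k=S_k-\sigma(t^k)>0,\qquad\xi_k\eta_k=q_k.
\end{equation}
The answer given in round $k$ is $Z_k=2\xi_k/h$.

\emph{Step 3: the two markets.} After $n$ rounds all signs are fixed, and $\E[\sigma(z)\sigma(z')]=z\cdot z'/(2m)$. By construction, $2m\E[\sigma_IS_k]=s^k_I$ for every cell $I$ and every $k<n$. Hence $\Gamma_k=S_k-\sigma(s^k)$ is orthogonal to all signs, and
\[
\xi_k=\Gamma_k+\sigma(s^k+t^k),\qquad\eta_k=\Gamma_k+\sigma(s^k-t^k).
\]
By \eqref{eq:st}, $\E[\eta_k\xi_j]=\E[\Gamma_k\Gamma_j]$ for all $j,k<n$. The case $j=k$ gives $\E[\Gamma_k^2]=\E[q_k]=1$. Next, let
\[
\xi_*=1+\tfrac13\sigma(\ell_1+\dots+\ell_m)=1+\tfrac13\sigma(e_1+f_1+2e_2+\dots+2e_m).
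\]
Then $1/3\leq\xi_*\leq5/3$, and $\xi_*=h$ on every $C_j$. The Cauchy--Schwarz inequality, \eqref{eq:st}, and $h\leq2$ yield
\begin{equation}\label{eq:consistent}
\E[\eta_k\xi_j]\leq1,\qquad\E[\eta_kh/2]\leq\E[\eta_k]=\E[\eta_k\xi_*]=\E[\Gamma_k]\leq1,\qquad j,k<n.
\end{equation}

Let the risky assets have gross returns $Z_0,\dots,Z_{n-1},1$ in the first market and $Z_0,\dots,Z_{n-1},Z_*$ in the second, where $Z_*=2\xi_*/h$. The constraint is the simplex $\{\lambda\geq0:\sum_i\lambda_i\leq1\}$, enlarged by the null investments. In either market, the terminal wealths are the convex combinations of $1$ and the gross returns. Thus \eqref{NUPBR} holds and $\X\subset\X'$. By \eqref{eq:factor} and \eqref{eq:consistent},
\[
\E\Big[q_k\frac{X_T}{Z_k}\Big]=\E\Big[\eta_k\frac{hX_T}{2}\Big]\leq1=\E[q_k],\qquad X\in\X'.
\]
The uniqueness in Proposition~\ref{P:KK} shows that $N^{q_k}_T=Z_k$ in both markets. By induction on $k$, the procedure runs in both markets exactly as in Step~2.

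\emph{Step 4: the values.} Let $f=f_1+\dots+f_m$ and $y=\frac12+\frac14\sigma(f)$. On each $B_j$ we have $y=1/h$ and $\xi_*<h$. On each $C_j$ we have $0\leq y\leq3/4\leq1/h$ and $\xi_*=h$. Hence $y$ is a supergradient at $\xi_*$ of the function $\xi\mapsto U(2\xi/h)=(\xi/h)\wedge1$, that is,
\begin{equation}\label{eq:supergradient}
U(X_T)\leq U(Z_*)+y\Big(\frac{hX_T}{2}-\xi_*\Big).
\end{equation}
Observe that $f\cdot\ell_j=0$ for $j<m$, while $f\cdot\ell_m=1$. Since $k+1<m$ in \eqref{eq:st}, we obtain
\[
\E[y\xi_k]=\tfrac12\E[\Gamma_k]\leq\tfrac12,\qquad\E[yh/2]\leq\E[y]=\tfrac12,\qquad\E[y\xi_*]=\frac12+\frac{1}{24m}.
\]
For $X\in\X$, the random variable $hX_T/2$ is a convex combination of $h/2,\xi_0,\dots,\xi_{n-1}$. Taking expectations in \eqref{eq:supergradient} therefore gives $u\leq\E[U(Z_*)]-1/(24m)\leq u'-1/(24m)$.
\end{proof}

\appendix
\section{Convergence in the \'Emery topology}\label{Appx}

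The following fact is essentially known. The last part of its proof follows Kardaras~\cite{Kar}.

\begin{proposition}\label{P:Emery}
Let $U:(0,\infty)\to\R$ be increasing, strictly concave, and differentiable. Suppose $X^*$ maximizes $\E[U(X_T)]$ over $\X$ and the maximum is finite. Then every sequence $(X^n)_{n\in\N}$ in $\X$ with $\E[U(X^n_T)]\to\E[U(X^*_T)]$ converges to $X^*$ in the \'Emery topology.
\end{proposition}

\begin{proof}
Put $Y=U'(X^*_T)>0$ and $q=X^*_TY$. Let $X\in\X$ be bounded away from zero, so that $U(X_T)$ is integrable. As $s$ decreases from $1$ to $0$, the quotients
\[
\frac{U(X^*_T+s(X_T-X^*_T))-U(X^*_T)}{s}
\]
increase from an integrable random variable to $Y(X_T-X^*_T)$, and their means are non-positive. Hence $Y(X_T-X^*_T)$ is integrable with non-positive mean. The choice $X=1$ and the bound $q\leq2Y|1-X^*_T|+2U'(1/2)$ show that $q$ is a weight. For general $X\in\X$, consider $(1-\varepsilon)X+\varepsilon$ and let $\varepsilon\downarrow0$ to obtain $\E[YX_T]\leq\E[q]$. Thus $X^*=N^q$ by Proposition~\ref{P:KK}.

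It follows that
\[
\E\big[U(X^*_T)+Y(X^n_T-X^*_T)-U(X^n_T)\big]\leq\E[U(X^*_T)]-\E[U(X^n_T)]\to0.
\]
The integrand on the left is non-negative, and strict concavity yields $X^n_T\to X^*_T$ in probability. Under the measure $\Q$ defined by $q$, the processes $Z^n=X^n/X^*$ are positive supermartingales that start at $1$. Therefore
\[
\delta_n=\E^\Q\big[|Z^n_T-1|\big]\leq2\,\E^\Q\big[(1-Z^n_T)^+\big]\to0.
\]
Now write
\[
Z^n_t-1=\big(Z^n_t-\E^\Q[Z^n_T|\F_t]\big)+\E^\Q\big[(Z^n_T-1)^+\big|\F_t\big]-\E^\Q\big[(Z^n_T-1)^-\big|\F_t\big].
\]
Each of the three processes is a non-negative $\Q$-supermartingale with initial value at most $\delta_n$. For any non-negative $\Q$-supermartingale $S$ and any simple predictable $\zeta$ with $|\zeta|\leq1$, Burkholder's inequality \cite[Chapter~II]{Me} states that $\varepsilon\,\Q[\sup_t|\zeta\sint S_t|>\varepsilon]\leq CS_0$, with a universal constant $C$. Hence $Z^n\to1$ in the \'Emery topology. This topology is the same under $\P$ and $\Q$, and multiplication is continuous in it \cite{Em}. We conclude that $X^n=X^*Z^n\to X^*$.
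\end{proof}

\end{document}
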